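\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\algrule}{\par\noindent\rule{\linewidth}{0.5pt}\par}

\title{Exact Convergence and R\'enyi Differential Privacy in Strongly Monotone Aggregative Games with Coupling Constraints: The Worst-Case Critical Order Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed computation of the variational generalized Nash equilibrium of an aggregative game when an eavesdropper reads every message. The games are strongly monotone and Lipschitz, with compact convex strategy sets and strictly feasible affine coupling constraints. Following Wang, two games are adjacent if one player's cost changes outside a ball of radius $r$ around the equilibrium. We give an algorithm that converges to the exact equilibrium, linearly in the number of gradient evaluations. Its infinite message sequence is R\'enyi differentially private at every order $\alpha\in(1,2)$, with a budget that grows at most logarithmically in $1/r$. This range of orders is optimal: for any number $m\ge2$ of players there are nine explicit games on which no exact algorithm without shared secrets has a finite budget at order two. In particular, the pure privacy guarantee stated by Wang is incompatible with exact convergence. In large games the barrier at two is due to the coupling constraints. Without them, under a per-player Lipschitz bound and for a fixed condition number, orders proportional to $m$ are attainable.
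\end{abstract}

\section{Introduction}

When self-interested players draw on a common resource, such as the capacity of a market or of a power line, their feasible decisions are tied together. The usual solution concept is then the variational generalized Nash equilibrium (GNE). If no coordinator is available, the players must compute it by exchanging messages with their neighbors \cite{koshal,yi,belgioioso}. These messages depend on the cost functions, which the players may wish to conceal.

Differential privacy (DP) \cite{dwork} quantifies such concealment. The private Nash equilibrium seeking methods of \cite{ye,chen} reach a neighborhood of the equilibrium. Some error is unavoidable when the instances to be confused have different solutions \cite{nozari,liu}. Wang \cite{wang} therefore compares only games that agree near their equilibrium. The main result of that paper (Theorems 3 and 4) states that a GNE seeking algorithm with Laplace noise converges almost surely and has a finite pure DP budget on the infinite horizon. No rate is given. Related guarantees are stated in \cite{wn1} for games without coupling constraints and in \cite{wn2} for constrained optimization. More recently, stochastic quantization has been used to obtain $(0,\delta)$-DP, for GNE seeking in \cite{zhao} and, on the infinite horizon but without coupling constraints, in \cite{meng}.

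A $(0,\delta)$ guarantee allows complete disclosure with probability $\delta$, whereas pure DP bounds the privacy loss on every run. R\'enyi DP of order $\alpha>1$ \cite{mironov} bounds an exponential moment of the loss. It excludes complete disclosure, becomes stronger as $\alpha$ grows, and is pure DP at $\alpha=\infty$. In this paper we determine which orders are compatible with exact GNE seeking, for the games and the adjacency of \cite{wang}.

Our results are the following.
\begin{enumerate}
\item For strongly monotone Lipschitz games with compact convex strategy sets and strictly feasible affine coupling constraints, Algorithm 2 converges to the variational GNE almost surely and in every moment. The rate is linear in the number of gradient evaluations (Theorem \ref{th:conv}).
\item The same algorithm is R\'enyi private on the infinite horizon at all orders $\alpha\in(1,2)$ at once. The budget is explicit, uniform over pairs of games that agree within distance $r$ of the equilibrium, and logarithmic in $1/r$. The algorithm uses neither $\alpha$ nor $r$ (Theorem \ref{th:priv}).
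\item For every $m\ge2$, no exact algorithm whose players have independent private randomness attains order two on a set of nine such games. At lower orders the budget cannot be made arbitrarily small (Theorem \ref{th:lower}). Thus the two conclusions of the main result of \cite{wang} cannot both hold, and item 2) gives the largest possible range of orders.
\item Without coupling constraints, under a per-player Lipschitz bound and for a fixed condition number, orders proportional to $m$ are attainable. Linear growth is optimal when the condition number is at least $124$ and $m$ is even (Theorem \ref{th:free}). This gives a precise form to the view, expressed in \cite{wang}, that coupling constraints make privacy harder.
\end{enumerate}
Unlike the method of \cite{wang}, Algorithm 2 uses several communication rounds per gradient evaluation. The constants in its budget are large, and we claim optimality only for the range of orders.

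Several ingredients are known. Geometrically decaying noise appears in \cite{huang,nozari}, and uniform noise with a random radius in \cite{hardt}. Restricting DP to inputs with equal outputs was proposed for secure computation in \cite{he}. The lower bound uses the product structure of transcripts, familiar from two-party privacy \cite{kushilevitz,mcgregor,goyal}, and a martingale argument of Kakutani and Kabanov--Liptser--Shiryaev type \cite[Ch.~VII]{shiryaev}. The new elements are a hidden noise level with memory and a cycle of four cost modifications.

Section II formulates the problem, and Section III develops the noise mechanism. Section IV presents the GNE seeking algorithm, which is analyzed in Sections V and VI. Section VII proves the lower bound, Section VIII treats games without coupling constraints, and Section IX concludes.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $[m]=\{1,\dots,m\}$. For $x=(x_1,\dots,x_m)$ we put $\bar x=\frac1m\sum_ix_i$. We write $a_+=\max\{a,0\}$, $\vee$ for the entrywise maximum, $\mathbf 1$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator.

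\section{Problem Formulation and Preliminaries}

\subsection{On GNE Seeking}

There are $m\ge2$ players on a connected undirected graph. Player $i$ chooses $x_i\in\Omega_i\subset\R^d$ and pays $J_i(x_i,\bar x)$, where $J_i$ is differentiable on $\R^d\times\R^d$. It also holds $C_i\in\R^{n\times d}$ and $c_i\in\R^n$. With $\Omega=\prod_i\Omega_i$, $C=[C_1,\dots,C_m]$ and $c=\sum_ic_i$, the feasible set is $K=\{x\in\Omega:Cx\le c\}$. The pseudo-gradient is given by
\[
F_i(v,u)=\nabla_vJ_i(v,u)+\tfrac1m\nabla_uJ_i(v,u),\qquad F(x)=\big(F_i(x_i,\bar x)\big)_{i\in[m]}.
\]

\begin{assumption}\label{as:set}
Each $\Omega_i$ is compact and convex, and $\Omega$ has diameter at most $R>0$. There are $\hat x\in\Omega$ and $\sigma>0$ with $C\hat x-c\le-\sigma\mathbf 1$.
\end{assumption}

\begin{assumption}\label{as:F}
$F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\R^{md}$.
\end{assumption}

These follow from Assumptions 1--3 of \cite{wang}, with Slater's condition understood as strict feasibility. The players know $m,\mu,L,R,\sigma$ and a positive bound $\bar C\ge\|C\|$. The variational GNE is the unique $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. Equivalently, $x^*=\Pi_K[x^*-\gamma F(x^*)]$ for any $\gamma>0$ \cite{facchinei}. We fix
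\[
\kappa=L/\mu,\qquad \gamma=\mu/L^2,\qquad h=1/(8\kappa^2).
\]
Expanding the square and using Assumption \ref{as:F} gives
\begin{equation}\label{eq:contract}
\|x-\gamma F(x)-y+\gamma F(y)\|\le\sqrt{1-\kappa^{-2}}\,\|x-y\|\le(1-4h)\|x-y\|.
\end{equation}

\subsection{On Differential Privacy}

\begin{definition}\label{def:adj}
For $r>0$, games $\cP$ and $\cP'$ are \emph{$r$-adjacent} if they differ only in the cost of one player, and $F(x)=F'(x)$ for all $x\in\R^{md}$ with $\|x-x^*\|<r$. Here $x^*$ is the variational GNE of $\cP$. They are \emph{adjacent} if this holds for some $r$.
\end{definition}

Adjacent games have the same variational GNE, so the relation is symmetric.

\begin{remark}
The corresponding condition in \cite[Definition 1]{wang} is printed in terms of $\nabla F_i$. The privacy proof there uses it as agreement of the pseudo-gradients near $x^*$, which is the reading adopted here. The adjacent pairs used in Section VII also meet the printed condition, because the cost that differs is one and the same quadratic near $x^*$.
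\end{remark}

In an \emph{algorithm}, the players take turns to send messages, which may be empty. Each message and each decision is a measurable function of the player's own cost, its private random seed and the earlier messages. The seeds are independent, and all spaces are standard Borel. The constraints, the graph and the initial state are fixed and may be known to all. Simultaneous rounds are covered by ordering the senders, so the model includes the algorithm of \cite{wang}. The adversary sees the \emph{transcript}, that is, the infinite sequence of all messages.

Given the first $k$ messages, the seeds remain independent, and the law of each depends only on its owner's cost and on those messages. This follows by induction, since conditioning on a new message changes only the sender's factor. Hence:
\begin{quote}
(P) Given the messages so far, the conditional law of a player's next message, or of its current decision, depends on the game only through that player's cost.
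\end{quote}

For $1<\alpha<\infty$, the R\'enyi divergence is
\[
D_\alpha(P\|P')=\frac1{\alpha-1}\ln\E_P\big[(dP/dP')^{\alpha-1}\big]
\]
if $P\ll P'$, and $+\infty$ otherwise. Its limit as $\alpha\to\infty$ is $D_\infty$. We use four standard facts \cite{erven}. The divergence is nondecreasing in $\alpha$. It does not increase under measurable maps. For laws of sequences, it is the limit of the divergences of the initial segments. Finally, it is at least $2|P(E)-P'(E)|^2$ for every event $E$ (Pinsker's inequality).

\begin{definition}
An algorithm is \emph{exact} on a set of games if, in each of them, its decisions converge in probability to the variational GNE. It \emph{attains order $\alpha$} on the set if the transcript laws satisfy $D_\alpha(P\|P')<\infty$ for every ordered adjacent pair in the set. An upper bound on these divergences is a \emph{budget} at order $\alpha$.
\end{definition}

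Pure $\epsilon$-DP means budget $\epsilon$ at order $\infty$, and therefore at every order.

\section{Differentially-private release of adaptive signals}

We first construct the noise. In a feedback loop, one large noise value displaces the iterates for many steps, during which adjacent costs give different signals. We let a hidden noise radius jump occasionally and then shrink gradually. The whole excursion can then be attributed to a single jump, under either cost.

Fix $\nu>0$, $\theta\in(0,1)$ and an integer $H\ge2$ with $\theta^{-H}\ge17\sqrt m$. Put
\begin{equation}\label{eq:pi}
\omega=\ln(1/\theta),\qquad Q=d\omega H^2,\qquad \pi(j)=Z^{-1}e^{-Q(j/H)^3}\quad(j=0,1,\dots),
\end{equation}
where $Z$ normalizes $\pi$. Since $Q\ge H\ln(17\sqrt m)$ and $Z\le1+H\int_0^\infty e^{-u^3}du\le2H$, we have
\begin{equation}\label{eq:Q}
Q\ge H,\qquad 1\le Z\le e^Q,\qquad 2m\le e^Q.
\end{equation}

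\algrule
\noindent\textbf{Algorithm 1: Release with hidden noise levels}
\algrule
\noindent Set $Y_i^{-1}=0$. For $k=0,1,\dots$, player $i$ has a signal $v_i^k\in\R^d$, which is a measurable function of the earlier releases $g^0,\dots,g^{k-1}$ of all players.
\begin{enumerate}
\item[a)] It draws $S_i^k\sim\pi$, and $U_i^k$ uniformly from the unit ball of $\R^d$. All draws are private and independent.
\item[b)] It sets $Y_i^k=\max\{Y_i^{k-1}-1,S_i^k\}$ and releases $g_i^k=v_i^k+\nu\theta^{k-Y_i^k}U_i^k$.
\end{enumerate}
\algrule

Let $S^k=\max_iS_i^k$ and $Y^k=\max_iY_i^k$. The $S^k$ are independent, and
\begin{equation}\label{eq:Y}
Y^k=\max_{0\le t\le k}\{S^t-(k-t)\}\ge0,\qquad Y^{k+1}\ge Y^k-1.
\end{equation}

\subsection{Moment Analysis}

\begin{lemma}\label{le:mom}
For every $p>0$ and $k\ge0$,
\[
\E\,\theta^{-pY^k}\le B_p:=1+m\sum_{j\ge1}j\,\pi(j)\,\theta^{-pj}<\infty.
\]
\end{lemma}
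\begin{proof}
By \eqref{eq:Y}, $\theta^{-pY^k}\le1+\sum_i\sum_{t\le k}\theta^{-pS_i^t}\,\mathbb I\{S_i^t>k-t\}$. Take expectations, noting that $j>k-t$ holds for at most $j$ indices $t\le k$. The series converges by \eqref{eq:pi}.
\end{proof}

\subsection{Differential-privacy Analysis}

\begin{theorem}\label{th:mech}
Let $P$ be the law of $(g^k)_{k\ge0}$ in Algorithm 1. Let $P'$ be its law when one player $i$ uses other signal functions $\tilde v_i^k$. Suppose that for some $T\ge0$, almost surely along the run with the original functions,
\begin{equation}\label{eq:sens}
\|v_i^k-\tilde v_i^k\|\le(\theta^{-H}-1)\,\nu\,\theta^{k-Y^k}\,\mathbb I\{k-Y^k\le T\}\qquad\text{for all }k.
\end{equation}
Then for every $\alpha\in(1,2)$,
\[
D_\alpha(P\|P')\le\frac{131\,Q}{(\alpha-1)(2-\alpha)^2}\Big(T+\frac{131\,H}{2-\alpha}\Big).
\]
\end{theorem}

\begin{proof}
It suffices to treat $g^0,\dots,g^N$ for a fixed $N$.

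\emph{Step 1: the likelihood ratio.} For a vector $s=(s^0,\dots,s^N)$ of nonnegative integers, let $\pi(s)=\prod_t\pi(s^t)$ and $y^k(s)=\max_{t\le k}\{s^t-(k-t)\}$. Let $\phi_s$ be the uniform density on the product of the closed balls of radii $\nu\theta^{k-y^k(s)}$, $0\le k\le N$, centered at the origin. The noise sequence of one player has density $\phi=\sum_s\pi(s)\phi_s$.

The map from noises to releases is a composition of shears, so it preserves Lebesgue measure. The releases therefore have density $\prod_j\phi\big((g_j^k-v_j^k)_{k\le N}\big)$. The factors with $j\ne i$ are the same under $P'$. Thus the likelihood ratio is $\phi(z)/\phi(\tilde z)$, where $z^k=g_i^k-v_i^k$ and $\tilde z^k=g_i^k-\tilde v_i^k$.

\emph{Step 2: a bound on each run.} Fix a run on which \eqref{eq:sens} holds, and define
\[
\hat s^t=(S^t+H)\,\mathbb I\{t-S^t\le T\}.
\]
Suppose that $z^k\ne\tilde z^k$. Then $k-Y^k\le T$. Choose $t\le k$ with $Y^k=S^t-(k-t)$. Since $t-S^t=k-Y^k-2(k-t)\le T$, we obtain $y^k(\hat s)\ge Y^k+H$. Together with $\|z^k\|\le\nu\theta^{k-Y^k}$ and \eqref{eq:sens}, this gives
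\[
\|\tilde z^k\|\le\nu\theta^{k-Y^k-H}\le\nu\theta^{k-y^k(\hat s)}.
\]
Now $y^k(s\vee\hat s)=\max\{y^k(s),y^k(\hat s)\}$. So for every $s$, $\phi_s(z)>0$ implies $\phi_{s\vee\hat s}(\tilde z)>0$. Moreover,
\[
\sum_k\big(y^k(s\vee\hat s)-y^k(s)\big)\le\sum_ky^k(\hat s)\le\sum_t\frac{\hat s^t(\hat s^t+1)}2\le\sum_t(\hat s^t)^2 .
\]
Comparing volumes yields
\begin{equation}\label{eq:vol}
\phi_s(z)\le\exp\Big(d\omega\sum_t(\hat s^t)^2\Big)\,\phi_{s\vee\hat s}(\tilde z).
\end{equation}
For every $s'\ge\hat s$ we also have
\begin{equation}\label{eq:mass}
\sum_{s:\,s\vee\hat s=s'}\pi(s)\le\pi(s')\prod_{t:\,\hat s^t>0}\pi(\hat s^t)^{-1}.
\end{equation}
Indeed, the sum factorizes over $t$. The $t$th factor equals $\pi(s'^t)$ unless $s'^t=\hat s^t>0$, and in that case it is at most one.

Multiply \eqref{eq:vol} by $\pi(s)$, sum over $s$, and apply \eqref{eq:mass}. An index $t$ with $\hat s^t>0$ contributes at most $Q(u+1)^2+Q(u+1)^3+\ln Z\le Q(u+2)^3$ to the logarithm of the ratio, where $u=S^t/H$. Hence $\phi(\tilde z)>0$ and
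\begin{equation}\label{eq:loss}
\ln\frac{\phi(z)}{\phi(\tilde z)}\le\sum_{t=0}^NW_t,\qquad W_t:=Q\Big(\frac{S^t}H+2\Big)^3\,\mathbb I\{S^t\ge t-T\}.
\end{equation}

\emph{Step 3: the exponential moment.} Put $\eta=2-\alpha$ and $A=Q/\eta^2$. With $w=1-\eta/4$, convexity gives $(u+2)^3\le u^3/w^2+8/(1-w)^2$ for $u\ge0$. Also $(1-\eta)/w^2\le(1-\eta)/(1-\eta/2)\le1-\eta/2$. Using $a^3/2\ge a-1$ for $a\ge0$, we find
\[
Q\big[(1-\eta)(u+2)^3-u^3\big]\le A\big[128-(\eta u)^3/2\big]\le A(129-\eta u).
\]
We have $\Pr(S^t=j)\le me^{-Q(j/H)^3}$, and \eqref{eq:Q} gives $A\eta/H\ge1$ and $2m\le e^A$. Therefore
\[
\Phi_t:=\E\,e^{(\alpha-1)W_t}\le1+m\sum_{j\ge(t-T)_+}e^{A(129-\eta j/H)}\le1+e^{A(130-\eta(t-T)_+/H)}.
\]
Let $t_0=T+130H/\eta$. Then $\ln\Phi_t\le131A$ for all $t$, and $\ln\Phi_t\le e^{-(t-t_0)}$ for $t>t_0$. The $W_t$ are independent, so \eqref{eq:loss} gives
\[
(\alpha-1)D_\alpha(P\|P')\le\sum_t\ln\Phi_t\le131A(t_0+1)+2\le131A\,(T+131H/\eta).\qedhere
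\]
\end{proof}

\section{Differentially-private GNE seeking}

The algorithm is a projected pseudo-gradient method in which the costs enter only through Algorithm 1. The players communicate by \emph{network sums}: each holds a vector, and all learn the sum. On a connected graph this takes at most $m-1$ rounds of forwarding between neighbors.

For $u\in\R^{md}$, the dual function of the projection of $u$ onto $K$ is
\[
q_u(\lambda)=\min_{x\in\Omega}\big\{\tfrac12\|x-u\|^2+\lambda^T(Cx-c)\big\}.
\]
The minimizer $\xi(\lambda)$ has blocks $\xi_i(\lambda)=\Pi_{\Omega_i}[u_i-C_i^T\lambda]$. The gradient $\nabla q_u(\lambda)=\sum_i(C_i\xi_i(\lambda)-c_i)$ is $\bar C^2$-Lipschitz and costs one network sum. As in \cite{bt14}, we maximize $q_u$ over $\lambda\ge0$ by the accelerated projected gradient method FISTA, started at $0$ with stepsize $\bar C^{-2}$. By \cite[Theorem 4.4]{bt09}, its iterates $\lambda^t\ge0$ satisfy, for any maximizer $\lambda^*$ and $t\ge1$,
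\begin{equation}\label{eq:fista}
q_u(\lambda^*)-q_u(\lambda^t)\le2\bar C^2\|\lambda^*\|^2/(t+1)^2.
\end{equation}

\algrule
\noindent\textbf{Algorithm 2: R\'enyi-private GNE seeking with exact convergence}
\algrule
\noindent Fix $x^0\in\Omega$ independently of the costs, and set
\begin{equation}\label{eq:par}
\theta=1-h,\qquad \omega=\ln(1/\theta),\qquad \nu=\frac{\mu R}{8\sqrt m},\qquad H=\Big\lceil\frac{\ln(17\kappa\sqrt m)}{\omega}\Big\rceil .
\end{equation}
For $k=0,1,\dots$:
\begin{enumerate}
\item[a)] The players compute $\bar x^k$ by a network sum.
\item[b)] Player $i$ forms $g_i^k$ by Algorithm 1 with $v_i^k=F_i(x_i^k,\bar x^k)$, and sets $u_i^k=x_i^k-\gamma g_i^k$.
\item[c)] The players compute $\|g^k\|^2$ by a network sum, and set $t_k=\lceil\bar C(R+\gamma\|g^k\|)^2/(\sigma hR\theta^k)\rceil$.
\item[d)] They run $t_k$ steps of FISTA on $q_{u^k}$, each keeping a copy of the dual iterates. Player $i$ sets $x_i^{k+1}=\Pi_{\Omega_i}[u_i^k-C_i^T\lambda^{t_k}]$.
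\end{enumerate}
\algrule

Since $\theta\ge7/8$ and $\kappa\ge1$, these parameters meet the requirements of Section III.

\section{Convergence Analysis of Algorithm 2}

\begin{lemma}\label{le:proj}
Under Assumption \ref{as:set}, $x^{k+1}\in\Omega$ and $\|x^{k+1}-\Pi_K[u^k]\|\le hR\theta^k$ for all $k$.
\end{lemma}
\begin{proof}
The first claim is immediate. Write $u=u^k$ and $\tilde x=\Pi_K[u]$. By strict feasibility, $q_u$ has a maximizer $\lambda^*\ge0$ with $q_u(\lambda^*)=\frac12\|\tilde x-u\|^2\ge0$. Evaluating the Lagrangian at $\hat x$ gives
\[
\sigma\|\lambda^*\|\le\tfrac12\|\hat x-u\|^2\le\tfrac12(R+\gamma\|g^k\|)^2.
\]
The Lagrangian is $1$-strongly convex in $x$, and $C\tilde x\le c$. Hence, for $\lambda\ge0$,
\[
q_u(\lambda)+\tfrac12\|\xi(\lambda)-\tilde x\|^2\le\tfrac12\|\tilde x-u\|^2+\lambda^T(C\tilde x-c)\le q_u(\lambda^*).
\]
By \eqref{eq:fista}, $\|x^{k+1}-\tilde x\|\le2\bar C\|\lambda^*\|/(t_k+1)\le hR\theta^k$.
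\end{proof}

\begin{theorem}\label{th:conv}
Under Assumptions \ref{as:set} and \ref{as:F}, every run of Algorithm 2 satisfies
\begin{equation}\label{eq:env}
\|x^k-x^*\|\le R\,\theta^{k-Y^k}\qquad(k\ge0).
\end{equation}
Consequently, $\E\|x^k-x^*\|^p\le B_pR^p\theta^{pk}$ for all $p>0$, and $\|x^k-x^*\|=o(\vartheta^k)$ almost surely for every $\vartheta\in(\theta,1)$.
\end{theorem}
\begin{proof}
Let $a_k=\theta^{k-Y^k}$. By \eqref{eq:Y}, $a_k\ge\theta^k$ and $a_{k+1}\ge\theta^2a_k$. In particular, \eqref{eq:env} holds at $k=0$. The noise satisfies $\gamma\|g^k-F(x^k)\|\le\gamma\sqrt m\,\nu a_k=hRa_k$. If \eqref{eq:env} holds at $k$, then the nonexpansiveness of $\Pi_K$, \eqref{eq:contract} and Lemma \ref{le:proj} give
\[
\|x^{k+1}-x^*\|\le(1-4h)Ra_k+hRa_k+hR\theta^k\le(1-2h)Ra_k\le\theta^2Ra_k\le Ra_{k+1}.
\]
This proves \eqref{eq:env}, and Lemma \ref{le:mom} gives the moment bound. With $p=1$ we get $\E\sum_k\vartheta^{-k}\|x^k-x^*\|<\infty$, so the terms of this series tend to zero almost surely.
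\end{proof}

\begin{remark}
By Lemma \ref{le:mom}, $\sup_k\E\|g^k\|^2<\infty$, so $\E t_k=O(\theta^{-k})$. An expected error $\tau$ thus costs $O(\ln(1/\tau))$ gradient evaluations per player and $O(1/\tau)$ expected communication rounds. If the players exchange their constraint data once, they can instead forward $g^k$ and compute $\Pi_K[u^k]$ locally. The rate is then linear in rounds as well. This exchange costs no privacy under Definition \ref{def:adj}, which, as in \cite{wang}, protects only the costs.
\end{remark}

\section{Privacy Analysis of Algorithm 2}

\begin{theorem}\label{th:priv}
Let $\cP$ and $\cP'$ be $r$-adjacent games satisfying Assumptions \ref{as:set} and \ref{as:F}. For every $\alpha\in(1,2)$, the laws of the infinite transcripts of Algorithm 2 satisfy
\begin{equation}\label{eq:budget}
D_\alpha(P\|P')\le\epsilon_\alpha(r):=\frac{131\,dH^2}{(\alpha-1)(2-\alpha)^2}\left[\Big(\ln\frac Rr\Big)_++\frac{131\,\omega H}{2-\alpha}\right].
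\end{equation}
\end{theorem}
\begin{proof}
The iterate $x^k$ is a measurable function of $g^0,\dots,g^{k-1}$, and the transcript is a measurable function of $(g^k)_{k\ge0}$. These functions involve the constraints and $x^0$, but not the costs. It is therefore enough to bound the divergence between the laws of $(g^k)_{k\ge0}$.

Let $i$ be the player whose cost differs, and let $\tilde v_i^k=F_i'(x_i^k,\bar x^k)$. Since $F(x^*)=F'(x^*)$, \eqref{eq:env} and \eqref{eq:par} give
\[
\|v_i^k-\tilde v_i^k\|\le2L\|x^k-x^*\|\le16\kappa\sqrt m\,\nu\,\theta^{k-Y^k}\le(\theta^{-H}-1)\,\nu\,\theta^{k-Y^k}.
\]
Put $T=\omega^{-1}(\ln(R/r))_+$. If $k-Y^k>T$, then $\|x^k-x^*\|<r$ by \eqref{eq:env}, and so $v_i^k=\tilde v_i^k$. Thus \eqref{eq:sens} holds, and Theorem \ref{th:mech} with $Q=d\omega H^2$ gives \eqref{eq:budget}.
\end{proof}

\begin{remark}
Here $H=O(\kappa^2\ln(\kappa m))$ and $\omega H=O(\ln(\kappa m))$. The budget does not depend on the graph, on the number of coupling constraints, or on $\sigma$. For $\alpha<3/2$ one may also use $\epsilon_{3/2}(r)$, by monotonicity. By Markov's inequality, as in \cite{mironov}, Algorithm 2 is $\big(\epsilon_\alpha(r)+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP on $r$-adjacent pairs for all $\delta\in(0,1)$ simultaneously.
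\end{remark}

\section{Optimality of the R\'enyi Orders}

\subsection{A cycle of four modifications}

Let $\cP_0$ be a game, and fix two disjoint groups of players. Consider four modifications of the costs, indexed by $l\in\{1,2,3,4\}$, with $l+1$ read cyclically. Odd modifications affect only the first group, and even ones only the second. Let $\cP_l$ be $\cP_0$ with modification $l$, and let $\cP_{l,l+1}$ be $\cP_0$ with modifications $l$ and $l+1$. For a given algorithm, denote the nine transcript laws by $P_0$, $P_l$ and $P_{l,l+1}$.

\begin{lemma}\label{le:cycle}
Suppose that $P_0$ and $P_1$ are mutually singular. Suppose also that, for some $\alpha\in(1,\infty]$ and $\epsilon<\infty$,
\[
D_\alpha(P_l\|P_{l,l+1})\le\epsilon\quad\text{and}\quad D_\alpha(P_{l,l+1}\|P_l)\le\epsilon\qquad(l=1,\dots,4).
\]
Then $\alpha<2$ and $\epsilon\ge1/128$.
\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Let $\cF_k$ be generated by the first $k$ messages. We claim that the nine laws are equivalent on each $\cF_k$. Assume this for $k-1$. If the $k$th sender is in neither group, then by (P) its conditional law is the same in all nine games. Otherwise, let $l+1$ be either of the two modifications of its group. The sender uses its unmodified conditional law in $\cP_l$ and the modified one in $\cP_{l,l+1}$. The laws $P_l$ and $P_{l,l+1}$ are equivalent, since both divergences are finite. So these two conditional laws are equivalent for almost every history, and the claim follows for $k$.

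Let $M_l^k>0$ be the density of $P_l$ with respect to $P_0$ on $\cF_k$, and let $\rho_l^k=M_l^k/M_l^{k-1}$. By (P), $\rho_l^k=1$ unless the $k$th sender is in the group affected by modification $l$. In particular, at most one of $\rho_l^k$ and $\rho_{l+1}^k$ differs from one. Again by (P), the density of $P_{l,l+1}$ on $\cF_k$ is $M_l^kM_{l+1}^k$.

Below, expectations and almost sure statements refer to $P_0$. The martingale $M_1^k$ converges to the density of the absolutely continuous part of $P_1$. By singularity,
\begin{equation}\label{eq:zero}
M_1^k\to0\quad\text{almost surely}.
\end{equation}

\emph{Step 2: the order.} Suppose that $\alpha\ge2$. Put $X_l^k=M_l^k/M_{l+1}^k$. Then
\[
\E X_l^k=\E\frac{(M_l^k)^2}{M_l^kM_{l+1}^k}\le\exp D_2(P_l\|P_{l,l+1})\le e^\epsilon .
\]
Let $\chi_l^k=\E[1/\rho_l^k\mid\cF_{k-1}]-1$, which is nonnegative by Jensen's inequality. Step 1 gives
\[
\E[X_l^k\mid\cF_{k-1}]=X_l^{k-1}(1+\chi_{l+1}^k).
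\]
Thus $X_l^k$ is a submartingale bounded in $L^1$. It has a finite almost sure limit, and $\E\sum_kX_l^{k-1}\chi_{l+1}^k\le e^\epsilon$. Because
\[
X_1^kX_2^kX_3^kX_4^k=1,
\]
all four limits are positive. It follows that $\sum_k\chi_1^k<\infty$ almost surely. The process $\big(M_1^k\prod_{t\le k}(1+\chi_1^t)\big)^{-1}$ is a nonnegative martingale, so it is almost surely bounded. Hence $\inf_kM_1^k>0$ almost surely, which contradicts \eqref{eq:zero}.

\emph{Step 3: the budget.} Let $\tau$ be the first $k$ with $\min_lM_l^k<1/2$. It is almost surely finite by \eqref{eq:zero}. So for some $l$ the event $E=\{\tau<\infty,\ M_{l+1}^\tau<1/2\}$ has $P_0(E)\ge1/4$. On $E$ we have $\rho_{l+1}^\tau\ne1$, and hence $M_l^\tau=M_l^{\tau-1}\ge1/2$. Summing over the values of $\tau$,
\[
P_l(E)-P_{l,l+1}(E)=\E\big[M_l^\tau(1-M_{l+1}^\tau)\,\mathbb I\{E\}\big]\ge1/16 .
\]
Pinsker's inequality gives $\epsilon\ge1/128$.
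\end{proof}

\subsection{Realizing the cycle with a shared capacity}

For $y=(y_1,y_2)\in\R^2$, let
\begin{gather*}
f_1(y)=\tfrac12(11y_1^2+y_2^2),\qquad f_2(y)=\tfrac12(y_1^2+11y_2^2),\\
\psi_1(y)=\tfrac32(4-y_1-4y_2)_+^2-5(\tfrac12-y_1)_+^2 .
\end{gather*}
Let $O$ be the counterclockwise rotation by $90^\circ$. Put $b_1=(-1,1)$, $b_{l+1}=Ob_l$ and $\psi_{l+1}=\psi_l\circ O^{-1}$. Then $\nabla\psi_1(b_1)=(-3,-12)+(15,0)=-12b_1$. Since $\sqrt{17}<5$, the function $\psi_1$ vanishes within distance $1/5$ of $b_4=(1,1)$. By rotation,
\begin{equation}\label{eq:psi}
\nabla\psi_l(b_l)=-12b_l,\qquad \psi_{l+1}(y)=0\ \text{ for }\|y-b_l\|<1/5 .
\end{equation}

Start from $(\varphi_1,\varphi_2)=(f_1,f_2)$. Modification $l$ adds $\psi_l$ to $\varphi_1$ if $l$ is odd, and to $\varphi_2$ if $l$ is even. The function $\frac{11}2y_1^2-5(\frac12-y_1)_+^2$ has second derivative $1$ or $11$. The first term of $\psi_1$ is convex with a $51$-Lipschitz gradient. So $f_1+\psi_1$ is $1$-strongly convex with a $62$-Lipschitz gradient. The rotation interchanges $f_1$ and $f_2$, so the same holds for $\varphi_1$ and $\varphi_2$ in all nine cases.

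Let $y^*=0$ in the unmodified case, and $y^*=b_l$ in the cases $l$ and $(l,l+1)$. From $\nabla(f_1+f_2)(y)=12y$ and \eqref{eq:psi},
\begin{equation}\label{eq:bal}
\nabla\varphi_1(y^*)+\nabla\varphi_2(y^*)=0,\qquad\|\nabla\varphi_1(y^*)\|_\infty\le11.
\end{equation}
The bound holds because one of the two functions is unmodified near $y^*$.

\begin{theorem}\label{th:lower}
For every $m\ge2$ there are nine games with $d=n=2$ and common constraints, satisfying Assumptions \ref{as:set} and \ref{as:F} with $\mu=1$ and $L=62$, such that every algorithm that is exact on them has the following properties.
\begin{enumerate}
\item For some $\frac15$-adjacent pair among them, $D_\alpha(P\|P')=\infty$ for all $\alpha\in[2,\infty]$.
\item For each $\alpha\in(1,2)$, some $\frac15$-adjacent pair among them has $D_\alpha(P\|P')\ge1/128$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Omega_i=[-2,2]^2$ and the strictly feasible coupling constraint $x_1+x_2\le0$. Let
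\[
J_1=\varphi_1(x_1)-12\cdot\mathbf 1^Tx_1,\qquad J_2=\varphi_2(-x_2)-12\cdot\mathbf 1^Tx_2,\qquad J_i=\tfrac12\|x_i\|^2\quad(i\ge3).
\]
Assumption \ref{as:F} holds with the stated constants. By \eqref{eq:bal}, the point $x^*=(y^*,-y^*,0,\dots,0)$ satisfies the Karush--Kuhn--Tucker conditions with the common multiplier $12\cdot\mathbf 1-\nabla\varphi_1(y^*)\ge0$. It is therefore the variational GNE. By \eqref{eq:psi}, $\cP_l$ and $\cP_{l,l+1}$ are $\frac15$-adjacent.

Player 2 has the same cost in $\cP_0$ and $\cP_1$, but its equilibrium decisions are $0$ and $-b_1$. Let $\beta_k$ be the conditional probability, given $\cF_k$, that its current decision is closer to $0$ than to $-b_1$. By (P), $\beta_k$ is the same function of the messages in both games. Exactness gives $\E_{P_0}\beta_k\to1$ and $\E_{P_1}\beta_k\to0$. So $P_0$ and $P_1$ are at total variation distance one, that is, mutually singular. Both claims now follow from Lemma \ref{le:cycle} and monotonicity in $\alpha$.
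\end{proof}

Theorems \ref{th:conv}--\ref{th:lower} together show that exact convergence and order $\alpha>1$ can be guaranteed under Assumptions \ref{as:set} and \ref{as:F} \emph{if and only if $\alpha<2$}.

\begin{remark}
The nine games satisfy the assumptions of \cite{wang}. Hence no algorithm in that model combines convergence to the variational GNE with the finite infinite-horizon budget of \cite[Theorem 4]{wang}, even if the budget may depend on the adjacent pair. The proof given there bounds the sensitivity by a constant obtained from convergence along a run. Such a constant depends on the run, while the sensitivity is a supremum over all observation sequences.
\end{remark}

\section{The Role of the Coupling Constraints}

In the games of Theorem \ref{th:lower}, the players interact only through the constraint. These games also satisfy the per-player bound
\begin{equation}\label{eq:lip}
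\|F_i(v,u)-F_i(v',u')\|\le L\big(\|v-v'\|+\|u-u'\|\big)\qquad(i\in[m]),
\end{equation}
and their $\kappa$ does not depend on $m$. We now show that removing the coupling constraints changes the answer for large $m$.

\algrule
\noindent\textbf{Algorithm 3: Private Nash equilibrium seeking without coupling constraints}
\algrule
\noindent Fix $x^0\in\Omega$ and $\theta=1-h$. For $k=0,1,\dots$:
\begin{enumerate}
\item[a)] Player $i$ releases $w_i^k=x_i^k+\theta^k\zeta_i^k$, where the $\zeta_i^k$ are independent with density proportional to $e^{-\|\zeta\|}$.
\item[b)] The players compute $\bar w^k$ by a network sum, and set $x_i^{k+1}=\Pi_{\Omega_i}[x_i^k-\gamma F_i(x_i^k,\bar w^k)]$.
\end{enumerate}
\algrule

\begin{theorem}\label{th:free}
Consider the games with $K=\Omega$ compact and convex that satisfy Assumption \ref{as:F} and \eqref{eq:lip}.
\begin{enumerate}
\item If $m\ge4\kappa$, Algorithm 3 converges almost surely to the equilibrium and attains every order $1<\alpha<1+m/(11\kappa)^3$.
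\item If $m$ is even, $\kappa\ge124$ and $\Omega_i=[-2,2]^2$, no algorithm that is exact on these games attains an order $\alpha>m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Put $\varrho=1-2h$. Apply strong monotonicity to two profiles that differ only in block $i$, and use \eqref{eq:lip}. This shows that $F_i(\cdot,u)$ is strongly monotone with modulus $\mu-L/m\ge3\mu/4$. Hence $v\mapsto v-\gamma F_i(v,u)$ has Lipschitz constant at most $\sqrt{1-4h}\le\varrho$.

Fix a player $i$, and define
\[
e_k=\|x^k-x^*\|/\sqrt m,\quad N_k=\|\bar w^k-\bar x^k\|,\quad s_k=\|\bar w^k-\bar x^*\|,\quad a_k=\|x_i^k-x_i^*\|.
\]
By \eqref{eq:contract}, \eqref{eq:lip} and $\gamma L=1/\kappa$,
\begin{equation}\label{eq:rec}
e_{k+1}\le\varrho e_k+N_k/\kappa,\qquad s_k\le e_k+N_k,\qquad a_{k+1}\le\varrho a_k+s_k/\kappa .
\end{equation}
Moreover $N_k\le\theta^k\Gamma_k/m$, where the $\Gamma_k=\sum_j\|\zeta_j^k\|$ are independent gamma variables with shape $md$ and scale one. Thus $\E e_k=O(\theta^k)$, which implies almost sure convergence.

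Let $\cP'$ be $r$-adjacent to the given game and differ from it at player $i$. Put $r_0=r/(m+3)$. If $\|v-x_i^*\|+\|u-\bar x^*\|\le r_0$, then $(v,u)=(x_i,\bar x)$ for some $x$ with $\|x-x^*\|\le(m+2)r_0<r$: move player $i$ and one other player. So $F_i-F_i'$ vanishes at these points. Let $x_i'^k$ be the iterate computed with $F_i'$ from the same releases, and let $\Delta_k=\|x_i^k-x_i'^k\|$. By \eqref{eq:lip} for both games,
\begin{equation}\label{eq:Delta}
\Delta_0=0,\qquad\Delta_{k+1}\le\varrho\Delta_k+(2/\kappa)(a_k+s_k-r_0)_+ .
\end{equation}

For a nonnegative sequence $z$, write $|z|=\sum_k\theta^{-k}z_k$ and $(\cA z)_k=\kappa^{-1}\sum_{t<k}\varrho^{k-1-t}z_t$. The gain of $\cA$ is at most $1/(\kappa h)=8\kappa$, both for $|\cdot|$ and for the supremum norm. So $(I+\cA)^2$ has gain at most $81\kappa^2$ in both. Unrolling \eqref{eq:rec} gives
\[
a+s\le z+(I+\cA)^2N,
\]
where $z=a_0(\varrho^k)_k+e_0(I+\cA)(\varrho^k)_k$ is deterministic and $|z|<\infty$. Let $\tau=r_0/(81\kappa^2)$. From $N\le\tau+(N-\tau)_+$ we obtain $(a+s-r_0)_+\le z+(I+\cA)^2(N-\tau)_+$. Then \eqref{eq:Delta} gives
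\[
|\Delta|\le16\kappa|z|+\frac{1296\kappa^3}m\sum_k(\Gamma_k-m\tau\theta^{-k})_+ .
\]
By the triangle inequality, the log-likelihood ratio of the releases on any finite horizon is at most $|\Delta|$. For the stated orders, $t=1296\kappa^3(\alpha-1)/m$ lies in $(0,1)$, and
\[
\E\exp\big(t(\Gamma_k-m\tau\theta^{-k})_+\big)\le1+(1-t)^{-md}\exp(-tm\tau\theta^{-k}).
\]
The product of these bounds over $k$ is finite. Hence $\E e^{(\alpha-1)|\Delta|}<\infty$, and $D_\alpha(P\|P')<\infty$.

\emph{Part 2.} Split the players into two groups of size $m/2$. With $\varphi_1,\varphi_2$ as in Section VII, give each player $i$ in group $j\in\{1,2\}$ the cost
\[
J_i=\tfrac12\|x_i\|^2-m\Psi_j(\bar x),\qquad\Psi_j(u)=\tfrac12\|u\|^2-\varphi_j(u)/62 .
\]
Then $F_i(v,u)=v-\nabla\Psi_j(u)$, and $\nabla\Psi_j$ is $\frac{61}{62}$-Lipschitz. So Assumption \ref{as:F} and \eqref{eq:lip} hold with $\mu=1/62$ and $L=2$, even if only part of a group is modified. Scaling the costs covers all $(\mu,L)$ with $\kappa\ge124$.

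By \eqref{eq:bal}, the equilibrium has $\bar x^*=y^*$ and $x_i^*=y^*-\nabla\varphi_j(y^*)/62\in\Omega_i$. A player in the second group has the same cost in $\cP_0$ and $\cP_1$, but different equilibrium decisions. As in Theorem \ref{th:lower}, exactness makes $P_0$ and $P_1$ mutually singular.

Suppose that an exact algorithm attains an order $\alpha>m$, which we may take finite. By H\"older's inequality, each adjacent pair satisfies $P(E)\le B\,P'(E)^{1-1/\alpha}$ for all events $E$ and some constant $B$. By \eqref{eq:psi}, applying modification $l+1$ to one player at a time joins $\cP_l$ to $\cP_{l,l+1}$ through $m/2$ adjacent pairs. For $\{P,P'\}=\{P_l,P_{l,l+1}\}$, in either order, we obtain a constant $B'$ with
\[
P(E)\le B'P'(E)^p,\qquad p=(1-1/\alpha)^{m/2}\ge1-\frac m{2\alpha}>\frac12 .
\]
Thus $P\ll P'$. Taking $E=\{dP/dP'>t\}$ gives $P'(E)\le(B'/t)^{1/(1-p)}$. The exponent exceeds two, so $D_2(P\|P')<\infty$. This contradicts Lemma \ref{le:cycle}.
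\end{proof}

\section{Conclusions}

For strongly monotone Lipschitz aggregative games with compact convex strategy sets and strictly feasible affine coupling constraints, we have identified the R\'enyi orders at which exact equilibrium seeking can protect cost changes away from the equilibrium. With public messages and independent private randomness, they are, in the worst case, exactly the orders below two. One algorithm attains all of them and converges linearly in the number of gradient evaluations. Without coupling constraints, and under a per-player Lipschitz bound with a fixed condition number, the attainable order grows linearly with the number of players. We have not determined the optimal size of the budget below order two, nor whether the same orders can be attained with one exchange between neighbors per gradient evaluation.

\begin{thebibliography}{99}
\bibitem{wang} Y. Wang, ``Ensure differential privacy and convergence accuracy in consensus tracking and aggregative games with coupling constraints,'' arXiv:2210.16395, 2022.
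\bibitem{koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Oper. Res.}, vol. 64, 2016.
\bibitem{yi} P. Yi and L. Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol. 102, 2019.
\bibitem{belgioioso} G. Belgioioso, A. Nedi\'c, and S. Grammatico, ``Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{ye} M. Ye, G. Hu, L. Xie, and S. Xu, ``Differentially private distributed Nash equilibrium seeking for aggregative games,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{chen} X. Chen, W. Huo, K. Ding, S. Dey, and L. Shi, ``Communication-efficient and differentially-private distributed Nash equilibrium seeking with linear convergence,'' arXiv:2405.04757, 2024.
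\bibitem{nozari} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol. 81, 2017.
\bibitem{liu} M. Liu, G. Farina, and A. Ozdaglar, ``Differentially private equilibrium finding in polymatrix games,'' arXiv:2503.09538, 2025.
\bibitem{wn1} Y. Wang and A. Nedi\'c, ``Differentially private distributed algorithms for aggregative games with guaranteed convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{wn2} Y. Wang and A. Nedi\'c, ``Robust constrained consensus and inequality-constrained distributed optimization with guaranteed differential privacy and accurate convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{zhao} W. Zhao, A. Xie, Y. Wu, X. Yi, and X. Ren, ``A communication-efficient and differentially-private distributed generalized Nash equilibrium seeking algorithm for aggregative games,'' arXiv:2503.08494, 2025.
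\bibitem{meng} Q. Meng and Q. Ma, ``Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games,'' arXiv:2605.26931, 2026.
\bibitem{mironov} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{huang} Z. Huang, S. Mitra, and N. Vaidya, ``Differentially private distributed optimization,'' in \emph{Proc. ICDCN}, 2015.
\bibitem{hardt} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{he} X. He, A. Machanavajjhala, C. Flynn, and D. Srivastava, ``Composing differential privacy and secure computation: A case study on scaling private record linkage,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{kushilevitz} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, ``The limits of two-party differential privacy,'' in \emph{Proc. IEEE FOCS}, 2010.
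\bibitem{goyal} V. Goyal, I. Mironov, O. Pandey, and A. Sahai, ``Accuracy-privacy tradeoffs for two-party differentially private protocols,'' in \emph{Proc. CRYPTO}, 2013.
\bibitem{shiryaev} A. N. Shiryaev, \emph{Probability}, 2nd ed. Springer, 1996.
\bibitem{facchinei} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{erven} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{bt14} A. Beck and M. Teboulle, ``A fast dual proximal gradient algorithm for convex minimization and applications,'' \emph{Oper. Res. Lett.}, vol. 42, 2014.
\bibitem{bt09} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.
\end{thebibliography}

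\end{document}
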